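# A Short Proof of Admissibility and Minimaxity for Maruyama's Class of Estimators of a Multivariate Normal Mean

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the generalized Bayes estimator of a $p$-variate normal mean, $p\ge3$, whose shrinkage coefficient has prior density $\lambda^{-a}(1-\lambda)^b$. The covariance matrix is the identity and the loss is quadratic. We give a short proof that this estimator is minimax when $3-p/2\le a<1+p/2$ and $b\ge-(a+p/2-3)/(p-1)$, and also admissible when in addition $a\le2$. This contains the theorem of Maruyama (1998), which has $p$ in place of $p-1$. Minimaxity follows from one sign change and one completed square. The only theorem of decision theory used without proof is Stein's risk identity.

*Key words:* admissibility, minimaxity, generalized Bayes estimator, non-monotone shrinkage.

## 1. INTRODUCTION

Suppose that $X\sim N_p(\theta,I_p)$ with $p\ge3$, and that an estimator $\delta$ of $\theta$ is judged by its risk $R(\theta,\delta)=E_\theta\|\delta(X)-\theta\|^2$. The minimax risk is $p$, the constant risk of $X$. Baranchik (1970) proved that $(1-\phi(\|X\|^2)/\|X\|^2)X$ is minimax whenever $\phi$ is nondecreasing with values in $[0,2(p-2)]$. The risk identity of Stein (1973) also gives access to functions $\phi$ that are not monotone.

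Our subject is the generalized Bayes estimator $\delta^*_{a,b}$ corresponding to

$$
\phi^*_{a,b}(w)=w\,\frac{\int_0^1\lambda^{p/2-a+1}(1-\lambda)^be^{-w\lambda/2}\,d\lambda}{\int_0^1\lambda^{p/2-a}(1-\lambda)^be^{-w\lambda/2}\,d\lambda},
\qquad a<1+p/2,\quad b>-1.
$$

Minimax members of this family were found by Strawderman (1971) and Berger (1976) for $b=0$, by Faith (1978) for $b\ge0$, and by Alam (1973) for $b=a-2<0$. Maruyama (1998) brought these cases together. His theorem states that $\delta^*_{a,b}$ is minimax if

$$
3-p/2\le a<1+p/2,\qquad b\ge-(a+p/2-3)/p, \tag{1.1}
$$

and that it is admissible exactly when $a\le2$. The difficult case for minimaxity is $b<0$, where $\phi^*_{a,b}$ is not monotone. There his argument expands three products of confluent hypergeometric functions and bounds the terms of a symmetrized double series. Admissibility is deduced from the theorem of Brown (1971).

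Maruyama and Matsuda (2023) treated $b<0$ by integration by parts and correlation inequalities. For the present family they obtained a range smaller than (1.1), with denominator $3p/2+1-a$ in place of $p$. The termwise argument of 1998 is in fact also confined to this smaller range; see Remark 2.2. Maruyama and Matsuda (2024) wrote the risk estimate in terms of two neighbouring hypergeometric ratios. They compared the ratios in three cases, as Maruyama and Strawderman (2009) had done for unknown scale, and bounded one of them by truncating a series and minimizing a quartic with Cardano's formula. Their result covers some priors outside our range, notably the half-Cauchy prior in sufficiently high dimension. It does not contain (1.1), because it has a side condition that fails for $b$ near $-1$.

In this paper we prove minimaxity on the whole of (1.1), and indeed with $p-1$ in place of the denominator $p$. We take the use of neighbouring ratios and the idea of truncation from Maruyama and Matsuda (2024), and simplify in two ways. First, both ratios are averages of the single sequence $n/(n+b)$, so one classical sign-change argument compares them for every $b>-1$. Second, there is an upper bound for which the first three terms of the series already dominate a perfect square. No products of series, hypergeometric identities or asymptotic expansions are needed, and neither is Baranchik's theorem. We also replace the appeal to Brown's theorem by a direct argument, which is independent of the minimaxity proof.

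## 2. THE MAIN RESULT

### 2.1. The Generalized Bayes Estimators as Weighted Averages

Throughout, $b>-1$, $k=p/2-a+1>0$ and $t=\|x\|^2/2$. For $s>0$ put

$$
m_s(t)=\int_0^1\lambda^{s-1}(1-\lambda)^be^{-t\lambda}\,d\lambda,
\qquad
\rho_s(t)=\frac{t\,m_{s+1}(t)}{s\,m_s(t)} .
$$

Give $\lambda\in(0,1)$ the possibly improper density $\lambda^{-a}(1-\lambda)^b$, and let $\theta\mid\lambda\sim N_p(0,\lambda^{-1}(1-\lambda)I_p)$. Then $X\mid\lambda\sim N_p(0,\lambda^{-1}I_p)$ and $E(\theta\mid x,\lambda)=(1-\lambda)x$. Hence $X$ has marginal density $(2\pi)^{-p/2}m_k(t)$, and $\lambda$ has posterior density

$$
\lambda^{k-1}(1-\lambda)^be^{-t\lambda}/m_k(t). \tag{2.1}
$$

The posterior mean of $\theta$ is therefore $\delta^*_{a,b}(x)=(1-m_{k+1}/m_k)x$, and $\phi^*_{a,b}(2t)=2k\rho_k(t)$.

Let $B$ denote the beta function, and set

$$
v_n(s)=B(s,n+b+1)\frac{t^n}{n!},\qquad h_0=0,\qquad h_n=\frac n{n+b}\quad(n\ge1).
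$$

Expanding $e^{t(1-\lambda)}$ gives $e^tm_s=\sum_{n\ge0}v_n(s)$. For $n\ge1$ we have $B(s+1,n+b)=sB(s,n+b+1)/(n+b)$, so that $t\,v_{n-1}(s+1)=s\,h_nv_n(s)$. Summing over $n$ yields

$$
\rho_s=\frac{\sum_{n\ge0}h_nv_n(s)}{\sum_{n\ge0}v_n(s)}. \tag{2.2}
$$

This is a series form of the hypergeometric ratio in Maruyama (1998). Minimaxity will follow from two properties of this average.

**Theorem 2.1.** *Let $b>-1$ and $t\ge0$, and put $K=\max\{1,(b+2)/(2b+2)\}$.*

(A) *For $s>0$, $\ \rho_s\ge\min(1,\rho_{s+1})$.*

(B) *For $s\ge1$, $\ \rho_s\le K$.*

*Proof.* For (A), let $\ell=\min(1,\rho_{s+1})$. By (2.2) there is a first index $j$ with $h_j\ge\ell$. Then $h_n\ge\ell$ for all $n\ge j$, because $h_n$ is nondecreasing if $b\ge0$, while $h_n\ge1$ for all $n\ge1$ if $b<0$. Thus $(n-j)(h_n-\ell)\ge0$ for every $n$. Since $s\,v_n(s)=(s+b+1+n)v_n(s+1)$, it follows that

$$
s\sum_n(h_n-\ell)v_n(s)\ \ge\ (s+b+1+j)\sum_n(h_n-\ell)v_n(s+1)\ \ge\ 0 .
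$$

By (2.2), this says $\rho_s\ge\ell$.

Part (B) is clear for $b\ge0$, where every $h_n\le1$. Let $b<0$, and put $c=s+b+1>1$. Then

$$
K-h_1=\frac b{2(b+1)},\qquad K-h_2=\frac{b^2}{2(b+1)(b+2)},
$$

$$
\frac{v_1(s)}{v_0(s)}=\frac{(b+1)t}{c},\qquad \frac{v_2(s)}{v_0(s)}=\frac{(b+1)(b+2)t^2}{2c(c+1)} .
$$

For $n\ge3$ we have $h_n\le h_2\le K$. Dropping these terms, and then using $K\ge1$ and $c+1\le4c$, we obtain

$$
\sum_n(K-h_n)\frac{v_n(s)}{v_0(s)}\ \ge\ K+\frac{bt}{2c}+\frac{b^2t^2}{4c(c+1)}\ \ge\ \Bigl(1+\frac{bt}{4c}\Bigr)^2\ \ge\ 0 .
$$

By (2.2), $\rho_s\le K$. ∎

### 2.2. Admissibility and Minimaxity

We use the following form of the identity of Stein (1973).

**Theorem 2.2.** *Let $g:\mathbb R^p\to\mathbb R^p$ be continuously differentiable, and let $g$ and its first partial derivatives grow at most polynomially. Then the estimator $X+g(X)$ has risk*

$$
p+E_\theta\bigl[\|g(X)\|^2+2\operatorname{div}g(X)\bigr].
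$$

For admissibility we apply the method of Blyth (1951) with a squared cutoff, as in Brown and Hwang (1982). Placing the cutoff on the mixing variable follows Maruyama and Strawderman (2021); see also Maruyama, Kubokawa and Strawderman (2023). At $a=2$, the 2021 argument integrates by parts and assumes $b\ge0$. Writing a covariance in terms of two independent copies avoids that step. The improvement for $a>2$ is a smooth variant of those of Brown (1971) and DasGupta and Strawderman (1997).

**Theorem 2.3.** *Let $a<1+p/2$ and $b>-1$. Then $\delta^*_{a,b}$ is admissible for $a\le2$ and inadmissible for $a>2$.*

*Proof.* Write $\delta=\delta^*_{a,b}$, and let $C$ denote positive constants depending only on $p,a,b$. Restricting the integral $m_k$ to $\lambda<1/(2+2t)$ shows that

$$
1/m_k(t)\le C(1+t)^k. \tag{2.3}
$$

Suppose that $a\le2$. For $0<\varepsilon\le1$, multiply the prior density of $\lambda$ by $\eta^2$, where $\eta(\lambda)=\max(0,1+\varepsilon\log\lambda)$. The resulting prior on $\theta$ has finite mass and finite second moments. With $E$ denoting expectation under (2.1), its marginal density and Bayes estimator are

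$$
f_\varepsilon=(2\pi)^{-p/2}m_kE[\eta^2],\qquad
\delta_\varepsilon=\bigl(1-E[\lambda\eta^2]/E[\eta^2]\bigr)x .
$$

The Bayes risk of any estimator exceeds that of $\delta_\varepsilon$ by their squared distance in $L^2(f_\varepsilon)$. For $\delta$, this excess is

$$
\Delta_\varepsilon=C\int\|x\|^2\,\frac{\operatorname{Cov}(\lambda,\eta^2)^2}{E[\eta^2]}\,m_k\,dx
\ \le\ C\int\|x\|^2E\bigl[(\lambda-\mu)^2\{\eta(\lambda)-\eta(\mu)\}^2\bigr]m_k\,dx, \tag{2.4}
$$

where $\lambda$ and $\mu$ are independent with density (2.1). The inequality is Cauchy–Schwarz applied to

$$
2\operatorname{Cov}(\lambda,\eta^2)=E\bigl[(\lambda-\mu)\{\eta(\lambda)-\eta(\mu)\}\cdot\{\eta(\lambda)+\eta(\mu)\}\bigr].
$$

By symmetry, it is enough to integrate over $\mu<\lambda$ in (2.4). On this set we have three bounds.

- The difference $\eta(\lambda)-\eta(\mu)$ lies in $[0,\varepsilon\log(\lambda/\mu)]$, and it vanishes if $\lambda\le e^{-1/\varepsilon}$.
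- Since $\lambda-\mu\le\lambda(1-\mu)$, we have $(\lambda-\mu)^2(1-\mu)^b\le\lambda^2$.
- By (2.3) and the substitution $x=y/\sqrt\lambda$, we have $\int\|x\|^2e^{-t(\lambda+\mu)}m_k^{-1}\,dx\le C\lambda^{-p/2-k-1}$.

As $\int_0^\lambda\mu^{k-1}\log^2(\lambda/\mu)\,d\mu=2\lambda^k/k^3$ and $k-p/2=1-a\ge-1$, Tonelli's theorem gives

$$
\Delta_\varepsilon\le C\varepsilon^2\int_{e^{-1/\varepsilon}}^1\lambda^{1-a}(1-\lambda)^b\,d\lambda\le C\varepsilon .
$$

If $R(\theta,\delta')\le R(\theta,\delta)$ for all $\theta$, then both $\delta'$ and $\delta$ lie within $\Delta_\varepsilon^{1/2}$ of $\delta_\varepsilon$ in $L^2(f_\varepsilon)$. Since $f_\varepsilon\ge f_1>0$, we get $\int\|\delta'-\delta\|^2f_1\,dx\le4\Delta_\varepsilon\to0$ as $\varepsilon\to0$. Thus $\delta'=\delta$ almost everywhere, and $\delta$ is admissible.

Suppose now that $a>2$, so that $k-p/2<-1$. By (2.3) and $|m_k'|\le m_k$, the function

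$$
H(t)=1+\int_t^\infty\frac{(1+r)^{-p/2}}{m_k(r)}\,dr
$$

is finite and has bounded first and second derivatives. With gradients taken in $x$, we have $\delta=x+\nabla\log m_k$. Adding $\nabla\log H$ to $\delta$ changes the integrand in Theorem 2.2 by

$$
\frac{2\operatorname{div}(m_k\nabla H)}{m_kH}-\|\nabla\log H\|^2 .
$$

This is negative everywhere, because $m_k\nabla H=-(1+t)^{-p/2}x$ has divergence $-p(1+t)^{-p/2-1}$. Hence $\delta$ is inadmissible. ∎

We turn to minimaxity.

**Theorem 2.4.** *If $3-p/2\le a<1+p/2$ and $b\ge-(a+p/2-3)/(p-1)$, then $\delta^*_{a,b}$ is minimax.*

These conditions are implied by (1.1). Together, Theorems 2.3 and 2.4 show that $\delta^*_{a,b}$ is both admissible and minimax whenever

$$
3-p/2\le a\le2,\qquad b\ge-(a+p/2-3)/(p-1).
$$

This class contains the whole class of Maruyama (1998).

*Proof.* In terms of $k$, the hypotheses read

$$
0<k\le p-2,\qquad b+1\ge(k+1)/(p-1). \tag{2.5}
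$$

In particular $b>-1$. Let $u=m_{k+1}/m_k\in(0,1)$. Its derivative $u'=u^2-m_{k+2}/m_k$ is bounded, so Theorem 2.2 applies to $g(x)=-u(t)x$ and gives

$$
R(\theta,\delta^*_{a,b})-p=E_\theta\bigl[2tu^2-2pu-4tu'\bigr]
=2E_\theta\bigl[u\{2(k+1)\rho_{k+1}-k\rho_k-p\}\bigr].
$$

The function $r\mapsto2(k+1)r-k\min(1,r)$ is increasing. Applying (A) and then (B) of Theorem 2.1, we therefore find

$$
2(k+1)\rho_{k+1}-k\rho_k\ \le\ 2(k+1)K-k\ =\ \max\Bigl\{k+2,\ 1+\frac{k+1}{b+1}\Bigr\}.
$$

By (2.5) the right-hand side is at most $p$. Hence $R(\theta,\delta^*_{a,b})\le p$ for all $\theta$. ∎

**Remark 2.1.** Formula (2.2) also shows that $\phi^*_{a,b}$ is not monotone when $-1<b<0$. As $t\to\infty$, the normalized weight of each fixed $n$ tends to $0$, and $h_n\to1$, so $\rho_k\to1$. On the other hand,

$$
\sum_n(h_n-1)v_n(k)\ge(h_1-1)v_1(k)-v_0(k)>0
$$

for large $t$. Thus $\phi^*_{a,b}$ starts at $0$ and approaches its limit $2k$ from above.

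**Remark 2.2.** The minimaxity proof in Maruyama (1998) requires the quantities denoted there by $T(c,b,n,\gamma)$, with $c=k+b+1$, to be nonnegative for all $0\le\gamma\le n/2$. Their definition gives

$$
\lim_{n\to\infty}T(c,b,n,1)=\frac{2b}{b+1}+\frac{p-c-b-1}{c+1}.
$$

This limit is nonnegative only if $b\ge-(a+p/2-3)/(3p/2+1-a)$, which is the range attributed to that paper by Maruyama and Matsuda (2024). For example, $p=6$, $a=2$, $b=-1/3$ satisfies (1.1), but the limit is $-3/11$. So the printed argument does not reach all of (1.1). Theorem 2.4 shows that the statement is nevertheless true as printed.
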